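\documentclass[12pt]{scrartcl}
\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multiple stopping with waiting times of unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reduction principle of Christensen, Irle and J\"urgens solves multiple stopping problems with random waiting times, provided that the distribution of the waiting times is known. We determine, up to absolute constants, what must be lost without this knowledge. Time is discrete, and the waiting times are i.i.d.\ and independent of a non-negative reward process of known law that vanishes at infinity. The holder has $n\geq2$ rights and a record of $m$ earlier waiting times, and he may learn from his own. In the worst case, the optimal value exceeds what he can guarantee by the factor $1+\Theta(\log(1+\sqrt{n/(m+1)}))$. The lower bounds use deterministic rewards only. Without a record, the factor lies between $(\frac14-o(1))\log n$ and $1+\log n$. For the multiple house-selling problem the worst-case factor is asymptotic to $L/\log L$ as $L=\log(n/(m+1))\to\infty$.
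\end{abstract}

\section{Introduction}

This paper asks how far the theory of multiple stopping with random waiting times can be freed from the assumption that their distribution is known. In the model of Christensen, Irle and J\"urgens \cite{CIJ}, the holder of $n$ exercise rights has to solve
\[
\text{maximize }\ \E\bigl(Y(\tau_1)+\dots+Y(\tau_n)\bigr)\quad\text{subject to }\ \tau_{i+1}\geq\tau_i+\delta_i,
\]
where $\delta_i$ is random and is known to him once it has elapsed. They reduce this problem to $n$ ordinary stopping problems, as had been done for a constant refraction period in \cite{CT,CD}. Exponential waiting times are studied further in \cite{CL}, L\'evy models in \cite{LYZ}, and prophet inequalities with random delays in \cite{MGGP}. In these works the distribution of the waiting times is part of the data. It enters every step of the reduction after the first.

Suppose that the law of $Y$ is known, but that the holder has seen only $m$ earlier waiting times. One might hope that little is lost even for $m=0$, because each exercise supplies a new observation. We show that this hope fails and find the order of the loss. We work in discrete time, with i.i.d.\ waiting times independent of $Y$, and with $Y\geq0$, $\E\sup_tY(t)<\infty$ and $Y(t)\to0$. Section \ref{sec:model} defines the worst-case ratio $R_{n,m}$ between the value for a known distribution and the reward of the best rule that does not know it. Our main result is that
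\[
R_{n,m}-1\ \asymp\ \log\Bigl(1+\sqrt{\frac{n}{m+1}}\Bigr)\qquad\text{for all } n\geq2,\ m\geq0,
\]
with absolute constants. Thus a fixed fraction of the value can be guaranteed exactly when $m+1$ is at least of order $n$. For small $\eps$, order $n/\eps^2$ observations are necessary and sufficient for the fraction $1-\eps$. The guarantees do not depend on the horizon or on a state space.

The lower bounds are constructed in Section \ref{sec:lower}. The main example has a deterministic reward that increases towards a deadline. The right moment to begin exercising depends on the probability of a very long wait, and the holder's own waiting times say too little about this probability until such a wait has occurred. Section \ref{sec:upper} gives matching rules. In particular, the factor $1+\log n$ is achieved by solving one ordinary stopping problem and making no attempt to learn. So for $m=0$, learning improves the worst case by a factor of at most $4+o(1)$. We do not determine the leading constant for general rewards. We do determine it in Section \ref{sec:house} for the house-selling problem of \cite[Section 4.1]{CIJ}, where the loss turns out to have a smaller order.

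Earlier work on stopping with incomplete knowledge mostly concerns the law of the rewards; see \cite{CDFS,RZZ} for single stopping from samples and \cite{LSSS} for multiple stopping under ambiguity. For reusable resources whose reward does not change over time, greedy allocation needs no knowledge of the usage distribution \cite{GGI}. Closest in spirit is the work of Balseiro, Kroer and Kumar \cite{BKK} on allocating a budget over an unknown number of requests. They obtain a logarithmic ratio, tight up to lower-order factors. A power-type payoff and a decreasing spending schedule occur there, and we use both devices. Our setting differs in that the holder's own exercises both cause the interruptions and produce data about them. The logarithmically distributed threshold of Section \ref{sec:upper} comes from online search and one-way trading \cite{EFKT}. We know of no earlier minimax bounds for the present problem.

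\section{The model and first properties}\label{sec:model}

Let $(\Omega,\F,\P)$ carry a filtration $\mathfrak F=(\F_t)_{t\in\N_0}$. A \emph{reward process} is an adapted process $Y\geq0$ with
\[
0<\E\sup_tY(t)<\infty,\qquad Y(t)\to0=:Y(\infty)\quad\text{a.s.}
\]
For a distribution $\mu$ on $\N=\{1,2,\dots\}$ we write $\bar\mu(s)=\mu((s,\infty))$. Logarithms are natural, and throughout
\[
L:=\log\frac{n}{m+1}.
\]

\subsection{Exercise rules for an unknown distribution}

We extend $\Omega$ by product coordinates: a randomization $U$, a sample $\xi=(\xi_1,\dots,\xi_m)$, and the waiting times $\delta_1,\dots,\delta_n$. The last waiting time only simplifies notation. Under $\P_\mu$ these coordinates are independent of each other and of $\F$, the variable $U$ is uniform on $[0,1]$, and all $\xi_j$ and $\delta_i$ have distribution $\mu$.

\begin{definition}
A \emph{rule} is a vector $\tau=(\tau_1,\dots,\tau_n)$ of maps from the product space to $\N_0\cup\{\infty\}$ such that $\tau_i$ is a stopping time of
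\[
\F^i_t:=\F_t\vee\sigma(U,\xi,\delta_1,\dots,\delta_{i-1})
\]
and $\tau_i\geq\sigma_i$, where $\sigma_1:=0$ and $\sigma_{i+1}:=\tau_i+\delta_i$.
\end{definition}

At time $\sigma_i$ the earlier waiting times have elapsed. Apart from $U$ and $\xi$, these are therefore the discrete time strategies of \cite{CIJ}. A rule is defined without reference to $\mu$.

\begin{definition}
Let $J_\mu(\tau):=\E_\mu\sum_{i=1}^nY(\tau_i)$ and $V_n^\mu:=\sup_\tau J_\mu(\tau)$. Put
\[
R_{n,m}:=\sup_Y\ \inf_\tau\ \sup_\mu\ \frac{V^\mu_n}{J_\mu(\tau)},
\]
where the first supremum runs over all filtered spaces and reward processes.
\end{definition}

So the rule may be tailored to $Y$, but it has to serve for all $\mu$. A rule with $k\leq n$ rights is regarded as a rule with $\tau_i=\infty$ for $i>k$. The single stopping value $V_1$ does not depend on $\mu$.

\subsection{The reduction principle}

A \emph{potential} is a non-negative $\mathfrak F$-supermartingale $W$ with $\E W(t)\to0$; we set $W(\infty)=0$. The martingale part of its Doob decomposition starts at $W(0)$, is uniformly integrable and dominates $W$. Define
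\[
G_\mu W(t):=\sum_{s\geq1}\mu(\{s\})\,\E(W(t+s)|\F_t),\qquad D_\mu W:=W-G_\mu W\geq0 .
\]
By independence, $\mathfrak F$-martingales and supermartingales keep these properties in each filtration $(\F^i_t)$. Moreover, $\delta_i$ is independent of $\F^i_\infty$. Hence, for every rule,
\begin{equation}\label{eq:step}
\E_\mu W(\tau_i)\leq\E_\mu W(\sigma_i),\qquad \E_\mu G_\mu W(\tau_i)=\E_\mu W(\sigma_{i+1}).
\end{equation}

For a distribution $\nu$ let $Z_0^\nu=0$, and let $Z_k^\nu$ be the Snell envelope of $Y+G_\nu Z_{k-1}^\nu$. Let $\tau^{\nu,k}$ be the rule with $k$ rights given by
\[
\tau_i=\inf\{t\geq\sigma_i:\ Z^\nu_{k-i+1}(t)=Y(t)+G_\nu Z^\nu_{k-i}(t)\}.
\]
We need the reduction principle of \cite{CIJ} in the following form.

\begin{proposition}\label{prop:red}
\begin{enumerate}[(i)]
\item The $Z_k^\nu$ are potentials and are non-decreasing in $k$.
\item For $\tau=\tau^{\nu,k}$, every $\mu$ and $i\leq k$ we have $\E_\mu Z^\nu_{k-i+1}(\sigma_i)=\E_\mu Z^\nu_{k-i+1}(\tau_i)$.
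\item $V_k^\nu=\E Z_k^\nu(0)=J_\nu(\tau^{\nu,k})$.
\end{enumerate}
\end{proposition}

\begin{proof}
The argument is recalled in Appendix \ref{app:red}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $Y$ is deterministic and $\mathfrak F$ is trivial. The first two examples use the same division of time. Given $d\geq1$, put
\[
T_j:=(n+1)^{d+1-j}\quad(1\leq j\leq d+1),\qquad I_j:=\{t:\ T_{j+1}<T_1-t\leq T_j\}\quad(1\leq j\leq d).
\]
The blocks $I_1,\dots,I_d$ are consecutive, starting at time $0$, and $I_j$ has $nT_{j+1}$ points. The reward will be constant on each block and zero after $I_d$. We use two facts.
\begin{enumerate}[(a)]
\item An exercise in $I_j$ followed by a wait of at least $T_j$ leaves no further reward.
\item If all waits are at most $T_{j+1}$, then $n$ exercises fit into $I_j$.
\end{enumerate}

\subsection{Entrance rules}

Call $\tau$ an \emph{entrance rule} if $\tau_i=\inf\{t\geq\sigma_i:t\in S_i\}$, where the random sets $S_i$ satisfy $\{t\in S_i\}\in\F_t\vee\sigma(U)$. The rules $\tau^{\nu,k}$ and their mixtures are of this kind. For them, the classical argument for one-way trading \cite{EFKT} can be adapted.

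\begin{proposition}\label{prop:entrance}
Let $n\geq3$. If only entrance rules are admitted in the definition of $R_{n,0}$, the resulting ratio is at least $\log n-\log\log n-1$, even when $\mu$ is restricted to point masses.
\end{proposition}

\begin{proof}
Let $\rho>1$, $K=\log n$, and $Y=y_j:=\rho^{j-d}$ on $I_j$, where $d$ is maximal with $y_1\geq K/n$. Let $\mu_l$ be the point mass at $T_{l+1}$, $1\leq l\leq d$. By (b), $V_n^{\mu_l}\geq ny_l$. By (a), the exercises after $I_l$ earn at most $1$ in total under $\mu_l$.

Fix $U$ and $i$. The $i$-th exercise time of an entrance rule is non-decreasing in the waiting times, hence non-increasing in $l$. Let $l_0$ be the first $l$, if there is one, for which it lies in $I_1\cup\dots\cup I_l$. For each $l\geq l_0$ it then earns at most $y_{l_0}$, and $\sum_{l\geq l_0}y_{l_0}/y_l\leq\rho/(\rho-1)$. Summing over $i$ gives
\[
\sum_{l=1}^d\frac{J_{\mu_l}(\tau)}{V_n^{\mu_l}}\leq\frac{\rho}{\rho-1}+\sum_{l=1}^d\frac1{ny_l}\leq\frac{\rho}{\rho-1}\Bigl(1+\frac1K\Bigr).
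\]
There are $d>\log(n/K)/\log\rho$ terms on the left. Taking the smallest and letting $\rho\downarrow1$, we obtain the lower bound $\log(n/K)/(1+1/K)\geq\log n-\log\log n-1$.
\end{proof}

\subsection{Rules that learn}

That example is useless against general rules, since one exercise reveals a constant waiting time. We now use distributions that agree except on waits which end the game.

\begin{theorem}\label{thm:log}
If $K>1$ and $2\log K\leq L$, then
\[
R_{n,m}\geq\frac{L-2\log K}{4K/(K-1)+1/K}.
\]
In particular, $R_{n,m}\geq L/4-O(\log L)$ as $L\to\infty$.
\end{theorem}

\begin{proof}
Fix $\rho>1$ and put $p_j:=K\rho^{2(j-1)}/n$ for all $j\in\mathbb Z$. Let $d$ be maximal with $p_d\leq1/(K(m+1))$. Then $d\geq1$ and
\begin{equation}\label{eq:d}
2d\log\rho>L-2\log K.
\end{equation}
Set $Y=\sqrt{p_j}$ on $I_j$. For $1\leq l\leq d$ let $\mu_l$ be the image of the uniform distribution on $[0,1]$ under
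\[
\phi_l(u):=\begin{cases}
T_1,&u\leq p_l,\\
T_j,&p_{j-1}<u\leq p_j,\quad l<j\leq d,\\
1,&u>p_d.
\end{cases}
\]
A holder who knows $l$ can start at the beginning of $I_l$ and then exercise as fast as possible. By (b) and $np_l\geq K$,
\begin{equation}\label{eq:informed}
V_n^{\mu_l}\geq\sqrt{p_l}\sum_{i=0}^{n-1}(1-p_l)^i\geq\frac{1-1/K}{\sqrt{p_l}}.
\end{equation}

Now take any rule. We run it under all $\mu_l$ at once, by giving it the waiting times $\phi_l(\eta_i)$ and the sample $\phi_l(\eta'_1),\dots,\phi_l(\eta_m')$, where all $\eta_i,\eta'_j$ are independent and uniform. Write $\tau_i$ for its exercise times when $l=1$, and put $z_i:=\min\{1,\eta_1,\dots,\eta_{i-1}\}$.

Consider the run with index $l$, and suppose that all $\eta_j'$ exceed $p_l$. If $z_i>p_l$, the rule has received the same input as for $l=1$, so its $i$-th exercise time is $\tau_i$. If $z_i\leq p_l$, a wait of length $T_1$ has occurred and the $i$-th exercise earns nothing. The event that some $\eta'_j\leq p_l$ has probability at most $mp_l$, and conditionally on it the expected reward is at most $V_n^{\mu_l}$. Therefore
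\begin{equation}\label{eq:couple}
J_{\mu_l}(\tau)\leq A_l+mp_lV_n^{\mu_l},\qquad A_l:=\E\sum_{i=1}^nY(\tau_i)1_{\{p_l<z_i\}}.
\end{equation}

The central step is the inequality
\begin{equation}\label{eq:key}
\sum_{l=1}^d\sqrt{p_l}\,A_l\leq\frac{\rho+1}{\rho-1},
\end{equation}
whose right side does not depend on $d$. To prove it, define
\[
\Phi(j,z):=\sum_{l\in\mathbb Z:\ p_l<z}\rho^{-|j-l|},\qquad\Phi(\infty,z):=0 .
\]
This is the sum of $\rho^{-|h|}$ over a left half-line of integers $h=l-j$, and the half-line shrinks as $j$ grows. So $\Phi$ is non-increasing in $j$ and is at most $(\rho+1)/(\rho-1)$.

Let $j_i$ be the index of the block containing $\tau_i$, with $j_i=\infty$ if there is none, and let $j_{n+1}=\infty$. Then $j_{i+1}\geq j_i$. By (a), $j_{i+1}=\infty$ if $j_i<\infty$ and $\eta_i\leq p_{j_i}$. Since $\eta_i$ is independent of $(j_i,z_i)$, on $\{j_i<\infty\}$ we obtain
\begin{align*}
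\E\bigl(\Phi(j_{i+1},z_{i+1})\,|\,j_i,z_i\bigr)
&\leq\E\bigl(1_{\{\eta_i>p_{j_i}\}}\Phi(j_i,z_i\wedge\eta_i)\,|\,j_i,z_i\bigr)\\
&=\sum_{l:\ p_l<z_i}\rho^{-|j_i-l|}\bigl(1-\max\{p_{j_i},p_l\}\bigr)\\
&=\Phi(j_i,z_i)-Y(\tau_i)\sum_{l:\ p_l<z_i}\sqrt{p_l}.
\end{align*}
The last line uses $\rho^{-|j-l|}\max\{p_j,p_l\}=\sqrt{p_jp_l}$. On $\{j_i=\infty\}$ the first and last expressions are both zero. Taking expectations and summing over $i$ proves \eqref{eq:key}.

From \eqref{eq:informed}, \eqref{eq:couple} and \eqref{eq:key},
\[
\sum_{l=1}^d\frac{J_{\mu_l}(\tau)}{V_n^{\mu_l}}\leq\frac{K}{K-1}\cdot\frac{\rho+1}{\rho-1}+\frac{\rho^2}{K(\rho^2-1)}.
\]
Thus $R_{n,m}$ is at least $d$ divided by the right side. Use \eqref{eq:d} and let $\rho\downarrow1$. For the last assertion take $K=L$.
\end{proof}

\subsection{Large samples}

For large $m$ we use Le Cam's two-point method.

\begin{proposition}\label{prop:two}
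For $n\geq2$ and $m\geq0$ we have $R_{n,m}\geq1+\frac1{432}\min\{1,\sqrt{n/(m+1)}\}$.
\end{proposition}

\begin{proof}
Put $y=1/(2n)$ and $\eps=\frac12\min\{1,\sqrt{n/(m+1)}\}$. Let $Y(t)=y$ for $t<n-1$, $Y(n-1)=1$, and $Y(t)=0$ later. Under $\mu_\pm$ the waiting time is $n$ with probability $p_\pm=(1\pm\eps)y$, and $1$ otherwise. Write $h_\pm(k)=1-(1-p_\pm)^k$.

For a given rule let $\kappa=\kappa(U,\xi)\leq n-1$ be the number of exercises it makes before time $n-1$ when all waiting times equal $1$. Given $(U,\xi)$, its expected reward is at most
\[
\frac{y}{p_\pm}h_\pm(\kappa)+1-h_\pm(\kappa)=1\mp\frac{\eps}{1\pm\eps}h_\pm(\kappa).
\]
For each value of $\kappa$ this bound can be attained. Hence both values $V_n^{\mu_\pm}$ are at most $2$, and the conditional losses of the rule are at least
\[
\ell_+(\kappa)=\frac{\eps}{1+\eps}h_+(\kappa),\qquad \ell_-(\kappa)=\frac{\eps}{1-\eps}\bigl(h_-(n-1)-h_-(\kappa)\bigr).
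\]
Since $h_+\geq h_-$ and $h_-(n-1)\geq1-e^{-1/8}\geq1/9$, we have $\ell_++\ell_-\geq2\eps/27$.

The relative entropy of $\mu_-^{\otimes m}$ with respect to $\mu_+^{\otimes m}$ is at most
\[
\frac{m(p_+-p_-)^2}{p_+(1-p_+)}\leq 8my\eps^2\leq1.
\]
By Pinsker's inequality, the two laws of $(U,\xi)$ have total variation distance less than $3/4$. The two expected losses therefore add up to at least $\eps/54$. For one of the signs, $J_{\mu_\pm}(\tau)\leq(1-\eps/216)V_n^{\mu_\pm}$.
\end{proof}

\section{Matching upper bounds}\label{sec:upper}

\subsection{A rule that needs no observations}

Let $M\geq0$ be a uniformly integrable $\mathfrak F$-martingale. For $0<\lambda\leq1$ let $\gamma^\lambda$ be the entrance rule in which all $n$ sets equal
\[
S^\lambda:=\{t\in\N_0:\ Y(t)\geq\lambda M(t)\}.
\]
We use $M$ as a density, in the manner of \cite{BL}.

\begin{lemma}\label{lem:threshold}
For every rule $\tau$, every $\mu$ and $0<\eps\leq1$,
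\[
\E_\mu\sum_{i=1}^n(Y\wedge M)(\tau_i)\leq n\eps\,\E M(0)+\int_\eps^1J_\mu(\gamma^\lambda)\,\frac{d\lambda}{\lambda}.
\]
\end{lemma}

\begin{proof}
First fix a set $S\subseteq\N_0$. Let $g_j(t)$ be the expected number of exercises of a holder who starts at time $t$ with $j$ rights and exercises at every available time in $S$; put $g_j(\infty)=0$. Comparing paths shows that $g_j(t)$ is non-increasing in $t$ and non-decreasing in $j$. Consequently
\[
g_j(t)\geq1_S(t)+\E_\mu g_{j-1}(t+\delta_1),
\]
with equality for $t\in S$. Suppose that $\tau_i\geq\sigma_i$ and that $\tau_i$ is a function of $\delta_1,\dots,\delta_{i-1}$. Then
\[
\P_\mu(\tau_i\in S)\leq\E_\mu g_{n-i+1}(\sigma_i)-\E_\mu g_{n-i}(\sigma_{i+1}),
\]
so the expected number of exercises in $S$ is at most $g_n(0)$.

Apply this to $S=S^\lambda$, conditionally on $\F$, $U$ and $\xi$. Optional sampling gives
\begin{align*}
\E_\mu\sum_iM(\tau_i)1_{\{\tau_i\in S^\lambda\}}
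&=\E_\mu\Bigl(M(\infty)\sum_i1_{\{\tau_i\in S^\lambda\}}\Bigr)
\leq\E_\mu\Bigl(M(\infty)\sum_i1_{\{\gamma^\lambda_i<\infty\}}\Bigr)\\
&=\E_\mu\sum_iM(\gamma_i^\lambda)1_{\{\gamma^\lambda_i<\infty\}}\leq\frac{J_\mu(\gamma^\lambda)}{\lambda}.
\end{align*}
It remains to use $(Y\wedge M)(t)\leq\eps M(t)+M(t)\int_\eps^11_{\{t\in S^\lambda\}}\,d\lambda$.
\end{proof}

\begin{proposition}\label{prop:nolearn}
For every reward process there is an entrance rule $\tau$ with $V_n^\mu\leq(1+\log n)J_\mu(\tau)$ for all $\mu$.
\end{proposition}

\begin{proof}
Let $M$ be the martingale part of the Snell envelope of $Y$. Then $M\geq Y$ and $\E M(0)=V_1$. Lemma \ref{lem:threshold} gives $V_n^\mu\leq V_1+\int_{1/n}^1J_\mu(\gamma^\lambda)\,d\lambda/\lambda$. With probability $1/(1+\log n)$, use the optimal single stopping time. Otherwise use $\gamma^\lambda$, with $\log\lambda$ uniform on $[-\log n,0]$.
\end{proof}

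By Proposition \ref{prop:entrance}, this bound is asymptotically optimal among entrance rules.

\subsection{The reduction principle with a wrong distribution}

For a potential $W$, summation by parts gives
\[
D_\mu W(t)=\sum_{s\geq0}\bar\mu(s)\,\E\bigl(W(t+s)-W(t+s+1)\,|\,\F_t\bigr);
\]
a deterministic version is used in \cite[Section 3.1]{MGGP}. The conditional expectations are non-negative and add up to $W(t)$. Hence, for $a,b\geq0$,
\begin{equation}\label{eq:tails}
\bar\mu\leq a\bar\nu+b\quad\Longrightarrow\quad D_\mu W\leq aD_\nu W+bW .
\end{equation}
The next lemma shows that a multiplicative error in the tail is paid only once, however many rights there are.

\begin{lemma}\label{lem:wrong}
If $\bar\mu\leq a\bar\nu+b$ with $a\geq1$ and $b\geq0$, then $aJ_\mu(\tau^{\nu,k})\geq(1-kb)V_k^\nu$.
\end{lemma}

\begin{proof}
Write $\tau=\tau^{\nu,k}$ and $Z_j=Z_j^\nu$. At time $\tau_i$, finite or not, $Z_{k-i+1}=Y+G_\nu Z_{k-i}$. As $Z_{k-i}\leq Z_{k-i+1}$, this implies $D_\nu Z_{k-i}\leq Y$ there. By \eqref{eq:tails}, at time $\tau_i$,
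\[
Z_{k-i+1}=Y+G_\mu Z_{k-i}+(D_\mu-D_\nu)Z_{k-i}\leq aY+G_\mu Z_{k-i}+bZ_{k-i}.
\]
Proposition \ref{prop:red} and \eqref{eq:step} yield
\[
\E_\mu Z_{k-i+1}(\sigma_i)\leq a\,\E_\mu Y(\tau_i)+\E_\mu Z_{k-i}(\sigma_{i+1})+bV_k^\nu .
\]
Sum over $i=1,\dots,k$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $1\leq k\leq n$, and define the rules $\gamma^\lambda$ with $M$ equal to $1/k$ times the martingale part of $Z_k^\nu$. If $\bar\nu\leq a\bar\mu$, then
\[
V_n^\mu\leq(a+1)V_k^\nu+\int_{k/n}^1J_\mu(\gamma^\lambda)\,\frac{d\lambda}\lambda .
\]
\end{lemma}

\begin{proof}
Put $W=k^{-1}\sum_{j<k}Z_j^\nu$. Averaging $Y\leq Z_j^\nu-G_\nu Z^\nu_{j-1}$ over $j=1,\dots,k$ gives $Y\leq Z_k^\nu/k+D_\nu W$. Hence $(Y-M)^+\leq D_\nu W\leq aD_\mu W$. For any rule, \eqref{eq:step} shows that
\[
\sum_i\E_\mu D_\mu W(\tau_i)\leq\E W(0)\leq V_k^\nu .
\]
Now write $Y=(Y-M)^++Y\wedge M$ and apply Lemma \ref{lem:threshold} with $\eps=k/n$.
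\end{proof}

\subsection{Using the sample}

Let $m\geq1$, and let $\nu$ now be the empirical distribution of $\xi$. It takes countably many values, so no measurability question arises when a rule is chosen for each of them. Denote by $\hat\tau^k$ the rule that computes $\nu$ and then follows $\tau^{\nu,k}$. Put
\[
\Delta_k:=\sup_{s\geq0}\frac{|\bar\nu(s)-\bar\mu(s)|}{\bar\mu(s)+1/k}.
\]

\begin{lemma}\label{lem:emp}
For $k\geq2$ and $a\geq1$ we have $\E_\mu\Delta_k^2\leq12k/m$ and $\P_\mu(\bar\nu\leq a\bar\mu)\geq1-1/a$.
\end{lemma}

\begin{proof}
These standard estimates are derived in Appendix \ref{app:emp}.
\end{proof}

\begin{proposition}\label{prop:sample}
\begin{enumerate}[(i)]
\item For $1\leq k\leq n$ and every $\mu$ we have $J_\mu(\hat\tau^k)\geq(1-\sqrt{192k/m})V_k^\mu$.
\item If $a>3$ and $1\leq m\leq192an$, then
\[
R_{n,m}\leq\frac{2a+2+\log(192an/m)}{1-3/a}.
\]
\end{enumerate}
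\end{proposition}

\begin{proof}
(i) For $k=1$ the rule is optimal. Let $k\geq2$ and fix a sample with $\Delta:=\Delta_k\leq1/4$. Then
\[
\bar\mu\leq\frac{\bar\nu+\Delta/k}{1-\Delta},\qquad\bar\nu\leq(1+\Delta)\bar\mu+\frac\Delta k .
\]
Applying Lemma \ref{lem:wrong} in both directions, with $\nu$ held fixed, we get
\begin{equation}\label{eq:plug}
J_\mu(\tau^{\nu,k})\geq(1-2\Delta)V_k^\nu,\qquad V_k^\nu\geq\frac{1-\Delta}{1+\Delta}V_k^\mu\geq(1-2\Delta)V_k^\mu .
\end{equation}
So $J_\mu(\tau^{\nu,k})\geq(1-4\Delta)V_k^\mu$, which is trivially true for $\Delta>1/4$ as well. Average over the sample and use Lemma \ref{lem:emp}.

(ii) Let $k=\lceil m/(192a)\rceil\leq n$. Call the sample good if $\bar\nu\leq a\bar\mu$ and $V_k^\nu\leq2J_\mu(\tau^{\nu,k})$. The second condition always holds if $k=1$. If $k\geq2$, then $k\leq m/(96a)$, and by \eqref{eq:plug} it fails with probability at most $\P_\mu(\Delta_k>1/4)\leq192k/m\leq2/a$. So the sample is good with probability at least $1-3/a$. For a good sample, Lemma \ref{lem:split} gives
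\[
V_n^\mu\leq(2a+2)J_\mu(\tau^{\nu,k})+\int_{k/n}^1J_\mu(\gamma^\lambda)\,\frac{d\lambda}\lambda .
\]
All rules on the right are determined by the sample. Choose among them at random, in proportion to the displayed weights. The total weight is $2a+2+\log(n/k)$, which proves the claim.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $0<c<C$ such that, for all $n\geq2$ and $m\geq0$,
\[
c\log\Bigl(1+\sqrt{\frac n{m+1}}\Bigr)\leq R_{n,m}-1\leq C\log\Bigl(1+\sqrt{\frac n{m+1}}\Bigr).
\]
Moreover, $L/4-O(\log L)\leq R_{n,m}\leq L+O(\sqrt L)$ as $L\to\infty$, uniformly in $m$. The lower bounds already hold for deterministic rewards with a finite horizon.
\end{theorem}

\begin{proof}
For the lower bounds use Theorem \ref{thm:log} when $L$ exceeds a large absolute constant, and Proposition \ref{prop:two} otherwise. For the upper bounds, Proposition \ref{prop:nolearn} covers $m=0$, and Proposition \ref{prop:sample}(ii) with $a=4$ covers $1\leq m\leq768n$. For $m\geq768n$, part (i) with $k=n$ gives $R_{n,m}\leq1+28\sqrt{n/m}$. The asymptotic upper bound for $m\geq1$ follows from part (ii) with $a=\sqrt L$.
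\end{proof}

\begin{remark}
The lower bounds also hold in the continuous time model of \cite{CIJ}. Extend $Y$ and $\mathfrak F$ to be constant on each interval $[t,t+1)$. Our waiting times are integers, so rounding all exercise times down preserves both admissibility and reward. The upper bounds are proved here for discrete time only.
\end{remark}

\section{Example: Selling several houses}\label{sec:house}

As in \cite[Section 4.1]{CIJ}, let $Y(t)=\alpha^tX_t$ with $0<\alpha<1$, where the offers $X_0,X_1,\dots$ are i.i.d., non-negative, and generate $\mathfrak F$. We assume $0<\E X_0<\infty$. The waiting time is the time needed to close a sale. The seller knows $\alpha$ and the distribution of the offers, but not $\mu$. Let $R^{\rm house}_{n,m}$ be defined like $R_{n,m}$, with the first supremum restricted to these processes.

\begin{theorem}\label{thm:house}
As $L\to\infty$, uniformly in $m$,
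\[
R^{\rm house}_{n,m}=(1+o(1))\frac{L}{\log L}.
\]
The lower bound already holds for finitely supported offers and two-point waiting times.
\end{theorem}

\begin{proof}[Proof of the lower bound]
For large $L$ put
\[
K=\log L,\qquad B=2LK^3,\qquad N_j=(m+1)B^j,\qquad d=\lfloor L/\log B\rfloor-1 .
\]
Then $d\sim L/\log L$, $d\leq L$ and $BN_d\leq n$. Let $1-\alpha=1/(KN_d)$. An offer equals $x_j:=K^j/N_j$ with probability $(1-\alpha)N_j$, for $1\leq j\leq d$, and is zero otherwise. Under $\mu_l$, $1\leq l\leq d$, the waiting time is $T$ with probability $p_l:=1/(KN_l)$, and $1$ otherwise. Here $T\geq2$ is so large that $n\alpha^T\max_jx_j\leq1$.

A seller who knows $l$ can accept exactly the offers $x_l$. The time $\sigma$ of the first such offer satisfies $\E\alpha^\sigma=N_l/(1+\alpha N_l)\geq1-1/N_l$. Also $\E_{\mu_l}\alpha^{\delta_1}\geq\alpha(1-p_l)\geq1-2p_l$. Therefore, uniformly in $l$,
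\begin{equation}\label{eq:houseV}
V_n^{\mu_l}\geq x_l\sum_{i=1}^n\Bigl(1-\frac{1+2/K}{N_l}\Bigr)^i=(1-o(1))K^l .
\end{equation}

Take any rule, and let $\tau_i$ denote its exercise times when the whole sample and all waiting times equal $1$. As in \eqref{eq:couple},
\begin{equation}\label{eq:houseJ}
J_{\mu_l}(\tau)\leq\sum_{i=1}^n(1-p_l)^{i-1}\E Y(\tau_i)+1+mp_lV_n^{\mu_l},
\end{equation}
where the term $1$ bounds everything earned after a wait of length $T$. With $\tau_0=-1$, put
\[
w_i:=(1-\alpha)\sum_{t\geq0}\alpha^t\,\P(\tau_{i-1}<t\leq\tau_i),\qquad\text{so that}\quad\sum_iw_i\leq1 .
\]
The event $\{\tau_{i-1}<t\leq\tau_i\}$ is independent of $X_t$. Hence $\sum_t\alpha^t\P(\tau_i=t,X_t=x_j)\leq\min\{1,N_jw_i\}$. The sum in \eqref{eq:houseJ} is thus at most $\sum_jK^jc_{jl}$, where
\[
c_{jl}:=\sum_{i=1}^n(1-p_l)^{i-1}\min\{1/N_j,w_i\}.
\]

For $j>l$ we have $c_{jl}\leq1/(p_lN_j)=KB^{l-j}$. Now let $j\leq l$. The indices $i\leq N_j/(KL)$ contribute at most $1/(KL)$ to $c_{jl}$. For $i>N_{l+1}/(KL)$ we have $ip_l>2K$ and so $(1-p_l)^{i-1}\leq2/L^2$. These indices also contribute at most $1/(KL)$. Let $b_h$ be the sum of the $w_i$ with $N_h<KLi\leq N_{h+1}$. Then $\sum_hb_h\leq1$ and
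\[
c_{jl}\leq\frac2{KL}+\sum_{h=j}^lb_h .
\]
Grouping the terms by $s=|j-l|$, we obtain
\[
\sum_{l=1}^d\sum_{j=1}^dK^{j-l}c_{jl}\leq\sum_{s\geq0}K^{-s}\Bigl(\frac2K+s+1\Bigr)+LK\sum_{s\geq1}\Bigl(\frac KB\Bigr)^s=1+O(1/K).
\]
Both $\sum_lK^{-l}$ and $\sum_lmp_l$ tend to zero. So \eqref{eq:houseV} and \eqref{eq:houseJ} give $\sum_{l\leq d}J_{\mu_l}(\tau)/V_n^{\mu_l}\leq1+o(1)$, uniformly over rules. Thus $R_{n,m}^{\rm house}\geq(1-o(1))d$.
\end{proof}

\begin{proof}[Proof of the upper bound]
For $0\leq q\leq1$ let
\[
f(q):=\sup\{\E Y(\sigma):\ \sigma\text{ a randomized stopping time},\ \E\alpha^\sigma\geq1-q\}.
\]
This function is positive and non-decreasing, and it is concave by randomization. Hence, for $0<r\leq1$,
\begin{equation}\label{eq:f}
f(q)\leq f(r)(1+q/r)\quad(0\leq q\leq1),\qquad f(q)\geq qf(r)/r\quad(0\leq q\leq r).
\end{equation}
Put $\theta=\E_\mu\alpha^{\delta_1}$ and $N=\sum_{i=0}^{n-1}\theta^i$. Waiting times are at least $1$. For any rule, the offers from time $\sigma_i$ on therefore form a fresh i.i.d.\ sequence, given $\sigma_i<\infty$ and everything observed before. By \eqref{eq:f},
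\[
\E_\mu Y(\tau_i)\leq f(r)\Bigl(\E_\mu\alpha^{\sigma_i}+\frac{\E_\mu(\alpha^{\sigma_i}-\alpha^{\tau_i})}r\Bigr).
\]
Here $\E_\mu\alpha^{\sigma_i}\leq\theta^{i-1}$, and the differences $\alpha^{\sigma_i}-\alpha^{\tau_i}$ add up to at most $1$. Likewise, the sales numbered $jk+1,\dots,(j+1)k$ earn at most $\theta^{jk}V_k^\mu$. So, for $1\leq k\leq n$,
\begin{equation}\label{eq:houseU}
V_n^\mu\leq f(r)(N+1/r),\qquad V_n^\mu\leq(1+N/k)V_k^\mu .
\end{equation}

Fix $0<\eps<1/2$. Let $k=\max\{1,\lfloor m/768\rfloor\}$ and $H=\sum_{k<i\leq n}1/i=L+O(1)$. We mix two rules, neither of which uses $\mu$. The first is chosen with probability $\eps$. It is $\hat\tau^k$, understood as optimal single stopping if $k=1$. By Proposition \ref{prop:sample}(i) it earns at least $V_k^\mu/2$.

For the second rule $\beta$, put $u_i=0$ for $i\leq k$ and $u_i=(1-\eps)/(iH)$ for $k<i\leq n$. Let
\[
q_i:=\frac{u_i}{1-\sum_{j<i}u_j}\leq\frac1{\eps iH},\qquad\text{so that}\quad q_i\prod_{j<i}(1-q_j)=u_i .
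\]
For the $i$-th sale, $\beta$ applies to the fresh offers an independently randomized stopping time $\sigma$ with $\E\alpha^\sigma\geq1-q_i$ and $\E Y(\sigma)\geq(1-\eps)f(q_i)$. Then
\begin{equation}\label{eq:beta}
J_\mu(\beta)\geq(1-\eps)\sum_{i=1}^n\theta^{i-1}f(q_i)\prod_{j<i}(1-q_j).
\end{equation}

Let $i_0=N(\log H)^2/H$. If $i_0\leq k$, the second inequality in \eqref{eq:houseU} shows that the contribution of the first rule alone secures the ratio
\[
\frac2\eps\Bigl(1+\frac{H}{(\log H)^2}\Bigr)=o\Bigl(\frac L{\log L}\Bigr).
\]
If $i_0>k$, take $r=\eps/N$, so that $V_n^\mu\leq(1+\eps)f(r)/r$. For large $L$, every integer $i$ with $i_0<i\leq\eps N$ satisfies $k<i\leq n$ and $q_i\leq r$. It also satisfies $\theta^{i-1}\geq1-\eps$, because $N(1-\theta)\leq1$. By \eqref{eq:f} and \eqref{eq:beta},
\[
J_\mu(\beta)\geq(1-\eps)^3\frac{f(r)}{rH}\sum_{i_0<i\leq\eps N}\frac1i
\geq\frac{(1-\eps)^3}{1+\eps}\cdot\frac{V_n^\mu}{H}\,\log\frac{\eps H}{2(\log H)^2}.
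\]
In both cases the mixture has ratio at most $\bigl((1+\eps)(1-\eps)^{-4}+o(1)\bigr)L/\log L$, uniformly in $\mu$, $\alpha$ and the offer distribution. Let $\eps\downarrow0$.
\end{proof}

\appendix
\section{Appendix: Two auxiliary proofs}

\subsection{Proof of Proposition \ref{prop:red}}\label{app:red}

We use two standard facts \cite[Chapter VI]{Nev}. The Snell envelope $Z$ of a non-negative adapted process $X$ is its smallest supermartingale majorant, and it satisfies $Z(t)=\max\{X(t),\E(Z(t+1)|\F_t)\}$.

The process $Q(t)=\E(\sup_{s\geq t}Y(s)|\F_t)$ is a potential that dominates $Y$. By induction, $Z_{k-1}^\nu\leq Z_k^\nu\leq kQ$. This proves (i).

For $\sigma_i\leq t<\tau_i$ the envelope $Z_{k-i+1}^\nu$ exceeds its reward. The increasing part of its Doob decomposition is therefore constant from $\sigma_i$ to $\tau_i$. Optional sampling of the martingale part proves (ii).

Finally, $Y\leq Z^\nu_{k-i+1}-G_\nu Z^\nu_{k-i}$. For any rule with $k$ rights, \eqref{eq:step} gives
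\[
\E_\nu Y(\tau_i)\leq\E_\nu Z^\nu_{k-i+1}(\sigma_i)-\E_\nu Z^\nu_{k-i}(\sigma_{i+1}).
\]
By (ii), equality holds for $\tau^{\nu,k}$. Summation proves (iii).

\subsection{Proof of Lemma \ref{lem:emp}}\label{app:emp}

By the quantile transformation we may assume $\bar\nu(s)=F_m(\bar\mu(s))$, where $F_m$ is the empirical distribution function of $m$ independent uniform variables. The process $F_m(u)/u$ is a reverse martingale on $(0,1]$ with mean $1$, and $(F_m(u)-u)/(1-u)$ is a martingale on $[0,1)$; see \cite{SW}. The maximal inequality gives $\P(\sup_uF_m(u)/u>a)\leq1/a$, which is the second claim. Since $F_m(u)$ has variance $u(1-u)/m$, Doob's $L^2$ inequality gives
\[
\E\sup_{u\geq1/k}\Bigl(\frac{F_m(u)}u-1\Bigr)^2\leq\frac{4(k-1)}m,\qquad
k^2\,\E\sup_{u\leq1/k}(F_m(u)-u)^2\leq\frac{4k^2}{m(k-1)}\leq\frac{8k}m .
\]
The sum of the two left sides bounds $\E_\mu\Delta_k^2$.

\end{document}
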